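# The Optimal Decay Exponent of Hamiltonian Learning with a Trusted Quantum Computer

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a trusted simulator is used to learn the Hamiltonian of an untrusted one, the quadratic loss can fall as $e^{-\gamma N}$ after $N$ experiments. We determine the largest possible $\gamma$ for every fixed finite-dimensional model that is affine in its $d$ parameters, away from a closed set of parameters of measure zero. An experiment is one noiseless, uninterrupted evolution of classically chosen duration, and the learner has unlimited quantum memory and computing power. For zero-field Ising models the optimal exponent is $2\ln 2$ divided by the fractional arboricity of the interaction graph. Generic known fields raise it to $2n\ln 2/d$ on any connected graph of $n$ qubits. Control between evolutions is not needed to reach the optimum, but quantum memory can be: for a general diagonal Hamiltonian on $n$ qubits, it improves the exponent by a factor of $\Theta(n)$.

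---

An analog quantum simulator is useful only if its Hamiltonian is known. Wiebe, Granade, Ferrie and Cory [1] proposed learning that Hamiltonian by swapping the evolved state into a trusted device, undoing a guessed evolution there, and measuring. They called this interactive quantum likelihood evaluation (IQLE). For Ising models with $d$ couplings they found numerically that the quadratic loss decays as $e^{-\gamma N}$, with $\gamma\propto 1/d$ on the complete graph and, less clearly, on the line. They also noted that two-outcome measurements cannot beat this scaling. Their work leaves open how large $\gamma$ can be when the trusted device is used as well as possible.

Much later work has concentrated on total evolution time. Heisenberg scaling is attainable with interleaved gates [2], and control over every term of the Hamiltonian gives precision $\epsilon$ in $O(\log(1/\epsilon))$ experiments [3]. Without control, deformations that preserve the spectrum force a time of order $\epsilon^{-2}$ [3]; see also [4,5].

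Less is known about the number of evolutions when their lengths are unrestricted. Bessen [6] proved that a single phase needs at least $\frac12\log_2(1/2\epsilon)$ of them, which is within a factor of two of phase estimation [7]. The information obtainable about a single phase is studied in [8], and a general $n$-qubit Hamiltonian needs $\Omega(4^n/n)$ experiments [9]. These results do not identify the exponent of a given many-parameter model.

We give an exact formula for it. The idea is that a group of energy levels acts as a single level along any direction in parameter space that preserves the gaps within the group. Each way of grouping the levels therefore limits the rate of learning. We show that these are the only limits.

To fix the setting, let
$$H(x)=H_0+\sum_{a=1}^d x_aH_a$$
be a known finite-dimensional model, with $\mathbb 1,H_1,\dots,H_d$ linearly independent. An *experiment* applies $e^{-iH(x)t}$ once to the system register. The time $t\ge0$ is a classical number that may depend on earlier outcomes. Measurements have finitely many outcomes, and ancillas and classical randomness are free. We consider three classes of protocols:

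(a) A *memoryless* protocol prepares a state, performs one experiment and measures everything, keeping only classical data between experiments. All protocols in [1] are of this kind.

(b) A *parallel batch* prepares a joint state of several registers, sends each through one experiment, and measures them together.

(c) A *general* protocol performs arbitrary quantum operations between experiments. This includes interleaved control, with each evolution segment counted as one experiment.

Call a point *regular* if in some neighborhood of it
$$H(x)=\sum_{k=1}^K E_k(x)P_k(x),$$
where the $E_k$ are distinct analytic functions, the $P_k$ are nonzero analytic orthogonal projectors summing to $\mathbb 1$, and every family of gradients $\nabla(E_k-E_l)$ has constant rank. The regular points form an open set of full measure. If $H_0,\dots,H_d$ commute, every point is regular. We assume that $x$ lies in a known closed box $\Omega$ of regular points, with nonempty interior.

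An exponent $\gamma$ is *achievable* if some sequence of protocols with $N$ experiments gives $\|\hat x-x\|^2\le e^{-\gamma N}$ with probability tending to one, uniformly on $\Omega$. We write $\gamma^*$ for the supremum over general protocols and $\gamma_0$ for the supremum over memoryless ones.

For a partition $\lambda$ of the levels $\{1,\dots,K\}$ into blocks, define
$$V_\lambda=\{v\in\mathbb R^d:\ v\cdot\nabla(E_k-E_l)=0\text{ whenever }k,l\text{ share a block}\},\qquad m(\lambda)=\dim V_\lambda .$$
For a distribution $p$ on the levels, let $S_p(\lambda)$ be the Shannon entropy, in nats, of the block containing a level drawn from $p$. Set
$$C=\max_p\ \min_{\lambda:\,m(\lambda)\ge1}\ \frac{S_p(\lambda)}{m(\lambda)}.\tag{1}$$
We show in Appendix A that $C$ is the same at all regular points.

**Theorem 1.** *For every model and box $\Omega$ as above, there is a constant $a$ such that the following hold as $N\to\infty$.*

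*(i) For every general protocol with $N$ experiments, there is an $x\in\Omega$ at which $\Pr(\|\hat x-x\|\le N^{-a}e^{-CN})=O(1/N)$.*

*(ii) Four parallel batches, with $N$ experiments in all, achieve $\|\hat x-x\|\le N^{a}e^{-CN}$ with probability tending to one, uniformly on $\Omega$. Their total evolution time is at most $N^ae^{CN}$.*

*In particular, $\gamma^*=2C$.*

The two parts are proved in Appendices B and C. When $C>0$, the optimal number of experiments for precision $\epsilon$, at any fixed success probability in $(0,1)$, is therefore
$$N=\frac{\ln(1/\epsilon)}{C}+O(\ln\ln(1/\epsilon)).$$
The same protocol has Heisenberg scaling up to powers of $\ln(1/\epsilon)$. The case $C=0$ occurs exactly when some direction preserves all the gaps, which is the obstruction found in [3].

We now turn to the models studied in [1]. Let $G$ be a graph with $n$ vertices and $d\ge1$ edges, and let
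$$H(x)=\sum_{ij\in G}x_{ij}Z_iZ_j+\sum_i(b_iZ_i+h_iX_i),\tag{2}$$
where the fields $b,h$ are known. The fractional arboricity of $G$ is
$$\rho(G)=\max_{|U|\ge2}\frac{e(U)}{|U|-1},$$
where $e(U)$ counts the edges inside the vertex set $U$.

**Theorem 2.** *(i) If $b=h=0$, then $\gamma^*=2\ln2/\rho(G)$.*

*(ii) If $G$ is connected, then $\gamma^*=2n\ln2/d$ for almost every $(b,h)\in\mathbb R^{2n}$.*

The proof is in Appendix D. At zero field the densest subgraph sets the rate. The optimum is $2\ln2$ on the line and $4\ln2/n$ on the complete graph, and both exceed $1/d$ by a factor of order $n$.

Generic fields, however weak, remove the bottleneck. Each experiment then yields $n$ bits, shared equally among the couplings. For a clique on $\sqrt n$ vertices attached to a path, the exponent rises from $\Theta(n^{-1/2})$ to $\Theta(1)$. This is consistent with the no-go theorem for thermalizing systems in [3], which concerns times subexponential in $n$.

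Our protocol stores states in the trusted device, whereas IQLE measures them at once. Storage gains at most a constant factor in the two examples of [1], but it can gain much more.

**Theorem 3.** *(i) At zero field, $\gamma_0=\gamma^*=2\ln2$ on every tree, and $\gamma_0\ge\ln2/(n-1)>\gamma^*/4$ on the complete graph.*

*(ii) Let $H(x)=\sum_{s\ne0}x_sZ^s$ contain all $d=2^n-1$ nontrivial products of Pauli $Z$ operators, and let $\Omega=[-\frac12,\frac12]^d$. A memoryless protocol that achieves $\|\hat x-x\|\le\epsilon<1/9$ with probability at least $q$ throughout $\Omega$ has*
$$N\ge\tfrac16\left[q\,d\ln\tfrac1{9\epsilon}-\ln2\right].$$
*For this model,*
$$\frac{2\ln2}{d}\le\gamma_0\le\frac{12}{d},\qquad \gamma^*=\frac{2n\ln2}{d}.$$

The proof is in Appendix E. Advantages from quantum memory are known in other learning tasks [10], including a factor of order $n$ for low-degree phase states [11]. The difficulty here is that an adaptive learner may shape its posterior so that a later experiment is unusually informative. We therefore bound the average gain, and show that it is below six nats per experiment in every dimension.

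In conclusion, the best exponent for learning a fixed model is determined by the ranks of the gradients of its energy gaps, through Eq. (1). The result is asymptotic and assumes noiseless evolution. The constant $a$ in our proof can be exponential in $n$, and we do not show that the optimal measurement is efficient. Finding an efficient measurement and a general formula for $\gamma_0$ are open problems.

## Appendix A: Local Structure of the Spectrum

Implied constants in the appendices may depend on the model and on $\Omega$.

### 1. Regular points

The square-free part of the characteristic polynomial of $H(x)$ has a discriminant that is a nonzero polynomial in $x$. The complement $\mathcal X\subset\mathbb C^d$ of its zero set is connected and contains almost every real point. On $\mathcal X$, the distinct eigenvalues and their spectral projectors are locally analytic.

Each minor of a matrix of gap gradients is then locally analytic. It either vanishes identically or is nonzero at almost every real point. Hence almost every real point is regular.

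Continuation along a path in $\mathcal X$ matches the levels at its endpoints and preserves identical vanishing of minors. Every regular point has points of $\mathcal X$ nearby with the same ranks. It follows that:

- the function $m$ is the same at all regular points, up to relabeling the levels, so $C$ is well defined;
- $m$ is invariant under the *monodromy group*, which consists of the permutations of levels produced by loops in $\mathcal X$.

The same argument applies when $H$ depends affinely on further parameters, with continuation in all the parameters and gradients taken only in $x$.

### 2. Charts

By the constant rank theorem, each regular point lies in a ball with the following properties, which we call a *chart*. The $E_k$ and $P_k$ are Lipschitz on it. For every $\lambda$ there is a bi-Lipschitz diffeomorphism
$$x\mapsto(u_\lambda(x),v_\lambda(x))\in\mathbb R^{d-m(\lambda)}\times\mathbb R^{m(\lambda)}$$
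onto its image. The components of $u_\lambda$ are gaps within blocks of $\lambda$, and every other such gap is a function of $u_\lambda$. The components of $v_\lambda$ are coordinates of $x$.

Finitely many charts cover $\Omega$, and every sufficiently small ball centered in $\Omega$ lies in one of them.

### 3. Freezing the projectors

Let $x,x'$ lie in a chart, and replace each experiment by
$$\sum_ke^{-itE_k(x)}P_k(x').\tag{A1}$$
This changes it by $O(\|x-x'\|)$ in operator norm, *uniformly in $t$*. If $\|x-x'\|\le N^{-2}$, the output distribution of a protocol with $N$ experiments therefore changes by $O(1/N)$ in total variation.

### 4. Types

The *type* of a word $\mathbf k\in\{1,\dots,K\}^N$ is its empirical distribution. There are at most $(N+1)^K$ types. Replacing each letter by its block in $\lambda$ gives a *block word*. Let $\mathcal T_{p,\lambda}$ be the set of block words that come from words of type $p$. The standard estimate for a type class [12] is
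$$(N+1)^{-K}e^{NS_p(\lambda)}\le|\mathcal T_{p,\lambda}|\le e^{NS_p(\lambda)}.\tag{A2}$$

## Appendix B: Lower Bound for General Protocols

We prove Theorem 1(i). As in Bessen's frequency analysis [6], we expand the final state over the levels visited. We then apply a different partition to each type.

Draw $x$ uniformly from the ball $\mathcal B$ of radius $r=N^{-2}$ about the center of $\Omega$. We bound the average probability that $\|\hat x-x\|\le\epsilon$. Freeze the projectors at the center, at a cost of $O(1/N)$.

We may fix the protocol's randomness and refine its operations so that each outcome has one Kraus operator. Let $D$ be the complete record of outcomes. It determines the times $t_j(D)$ and the estimate $\hat x_D$. Its probability is $\|\psi_D(x)\|^2$, where
$$\psi_D(x)=\sum_{\mathbf k}\exp\Big(-i\sum_{j=1}^Nt_j(D)E_{k_j}(x)\Big)\xi_{D,\mathbf k}$$
and the vectors $\xi_{D,\mathbf k}$ do not depend on $x$.

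For each type $p$, Eq. (1) supplies a partition $\lambda_p$ such that
$$m_p:=m(\lambda_p)\ge1,\qquad S_p(\lambda_p)\le Cm_p.$$
Let $\psi_{D,p,\mathbf c}$ be the part of the sum in which $\mathbf k$ has type $p$ and block word $\mathbf c\in\mathcal T_{p,\lambda_p}$. Put $w_{D,p}=\sum_{\mathbf c}\|\psi_{D,p,\mathbf c}\|^2$. Two applications of Cauchy–Schwarz, together with (A2), give
$$\|\psi_D(x)\|^2\le(N+1)^K\sum_pe^{NCm_p}\,w_{D,p}(x).\tag{B1}$$

The weights have two properties.

First, $w_{D,p}(x)$ depends only on $u_{\lambda_p}(x)$. This is because the relative phase of two terms with the same block word involves only gaps within blocks.

Second, $\sum_Dw_{D,p}(x)\le1$. To see this, fix $p$ and modify every experiment so that, conditioned coherently on level $k$, it increments the $k$th of $K$ counters and writes the $\lambda_p$-block of $k$ into a fresh register. This operation is an isometry. Measure the new registers at the end. The modified protocol produces $(D,p,\mathbf c)$ with probability $\|\psi_{D,p,\mathbf c}(x)\|^2$, and these probabilities sum to at most one.

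Now integrate in the coordinates $(u_{\lambda_p},v_{\lambda_p})$. The first coordinate ranges over a set of volume $O(r^{d-m_p})$. For each $D$, success confines the second to a set of volume $O(\epsilon^{m_p})$. The two properties give
$$\frac1{\operatorname{vol}\mathcal B}\int_{\mathcal B}\sum_Dw_{D,p}(x)\,\mathbf 1\big[\|\hat x_D-x\|\le\epsilon\big]\,dx=O\big((\epsilon/r)^{m_p}\big).$$
By (B1), the average success probability is at most
$$O(1/N)+O(N^{2K})\max_{1\le m\le d}\big(N^2\epsilon\,e^{CN}\big)^m .$$
For $\epsilon\le N^{-2K-3}e^{-CN}$ this is $O(1/N)$. ∎

## Appendix C: A Protocol That Attains the Bound

We prove Theorem 1(ii). It is trivial if $C=0$, so assume $C>0$. The main step is the following.

**Lemma 1.** *There is a constant $a'$ such that, given $\tilde x\in\Omega$ with $\|\tilde x-x\|\le N^{-2}$, one parallel batch of $N$ experiments achieves error at most $N^{a'}e^{-CN}$ with probability $1-O(1/N)$. Each evolution time is at most $e^{CN}$.*

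We use random times and the square-root measurement [13]. This combination is close in spirit to the subset-sum analysis of the dihedral hidden subgroup problem [14].

### 1. The experiment

Round an optimizer of (1) to a type $p$. Each probability changes by at most $1/N$, so each entropy changes by $O(N^{-1}\ln N)$. By (A2), there is a constant $a_0\ge0$ such that, for large $N$,
$$|\mathcal T_{p,\lambda}|\ge N^{-a_0}e^{NCm(\lambda)}\quad\text{for all }\lambda.\tag{C1}$$
Set
$$a_1=a_0+3d+d(3d+4)+2,\qquad T=N^{-a_1}e^{CN},\qquad \eta=\frac1{N^2T},\qquad \epsilon=\frac{N^{3d+2}}T.$$

Choose a unit vector $|k\rangle$ in the range of each $P_k(\tilde x)$. Let $\mathcal T$ be the set of words of type $p$, and prepare $N$ registers in the uniform superposition over $\mathcal T$. Evolve register $j$ for a time $t_j$, with the $t_j$ independent and uniform on $[0,T]$. By (A1), the result is within $O(1/N)$ of
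$$\phi_x=|\mathcal T|^{-1/2}\sum_{\mathbf k\in\mathcal T}e^{-i\sum_jt_jE_{k_j}(x)}|\mathbf k\rangle .$$

Let $\Lambda$ be the set of points of $\eta\mathbb Z^d$ within $2N^{-2}$ of $\tilde x$, and let $y_0\in\Lambda$ be nearest to $x$. Then $\|x-y_0\|=O(\eta)$ and $\|\phi_x-\phi_{y_0}\|=O(NT\eta)=O(1/N)$. We may therefore assume that the state is $\phi_{y_0}$.

Let $A_{yz}=\langle\phi_y|\phi_z\rangle$ be the Gram matrix on $\Lambda$. The matrix with columns $\phi_y$ has a polar decomposition $W\sqrt A$. Measure with the operators $W|z\rangle\langle z|W^\dagger$, completed to a POVM, and output $z$. For given times,
$$\Pr(z)=|(\sqrt A)_{zy_0}|^2.\tag{C2}$$

### 2. Overlaps between hypotheses

For $y,z\in\Lambda$, put
$$\omega_{kl}=(E_k-E_l)(y)-(E_k-E_l)(z).$$
Join $k$ and $l$ when $|\omega_{kl}|\le2N/T$, and let $\lambda=\lambda(y,z)$ be the partition into connected components. It is symmetric in $y,z$ and does not depend on the times.

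For levels in different blocks,
$$|\mathbb E\,e^{it\omega_{kl}}|\le\frac{2}{T|\omega_{kl}|}\le\frac1N.$$
Write $\Delta(\mathbf k,\mathbf l)$ for the Hamming distance between the block words of $\mathbf k$ and $\mathbf l$. Each block word has $|\mathcal T|/|\mathcal T_{p,\lambda}|$ preimages in $\mathcal T$. Independence of the times gives
$$\mathbb E|A_{yz}|^2\le\frac1{|\mathcal T|^2}\sum_{\mathbf k,\mathbf l\in\mathcal T}N^{-\Delta(\mathbf k,\mathbf l)}\le\frac{(1+K/N)^N}{|\mathcal T_{p,\lambda}|}\le e^KN^{a_0}e^{-NCm(\lambda)}.\tag{C3}$$

Next fix $y$ and $\lambda$, and write $m=m(\lambda)$. We count the points $z$ with $\lambda(y,z)=\lambda$. Within a block, $|\omega_{kl}|\le2KN/T=2KN^3\eta$. The images of these points under $(u_\lambda,v_\lambda)$ therefore lie in a box with $d-m$ sides of length $O(N^3\eta)$ and $m$ sides of length $O(N^{-2})=O(T\eta)$. The images are separated by at least a constant times $\eta$. Hence
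$$\#\{z:\lambda(y,z)=\lambda\}=O(N^{3d}T^{m}).\tag{C4}$$

Call a pair $(y,z)$ *near* if $m(\lambda(y,z))=0$, and *far* otherwise. For a near pair, $u_\lambda$ is itself bi-Lipschitz, so $\|y-z\|=O(N/T)$. By (C4), each $y$ has $O(N^{3d})$ near partners. For far pairs, (C3), (C4) and $Te^{-CN}=N^{-a_1}$ give
$$\mathbb E\sum_{z\text{ far from }y}|A_{yz}|^2=O(N^{3d+a_0-a_1}).\tag{C5}$$

### 3. The probability of error

Neighboring grid points give almost identical states, so the measurement need not return $y_0$. We show that it returns a point close to $y_0$.

Put $f(y)=\max\{0,1-\|y-y_0\|/\epsilon\}$, and let $U$ be the diagonal unitary with entries $e^{i\pi f(y)}$. If $\|z-y_0\|\ge\epsilon$, the $(z,y_0)$ entry of $\sqrt A-U\sqrt AU^\dagger$ equals $2(\sqrt A)_{zy_0}$.

Positive semidefinite matrices satisfy $\|\sqrt A-\sqrt{A'}\|^2\le\|A-A'\|$ in operator norm [15, Theorem X.1.1]. Applying this to (C2) gives
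$$4\Pr(\|z-y_0\|\ge\epsilon)\le\|\sqrt A-U\sqrt AU^\dagger\|^2\le\|A-UAU^\dagger\|.\tag{C6}$$
The last matrix has entries $A_{yz}(1-e^{i\pi(f(y)-f(z))})$. Split it into its near and far entries.

A near entry has modulus at most $\pi\|y-z\|/\epsilon=O(N^{-3d-1})$. There are $O(N^{3d})$ such entries in each row and column, so the near part has norm $O(1/N)$.

A far entry vanishes unless $f(y)>0$ or $f(z)>0$. The support of $f$ contains $O((\epsilon/\eta)^d)=O(N^{d(3d+4)})$ points. By (C5), the expected squared Frobenius norm of the far part is
$$O\big(N^{d(3d+4)+3d+a_0-a_1}\big)=O(N^{-2}).$$

Averaging (C6) over the times bounds the failure probability by $O(1/N)$. On success the error is at most $\epsilon+O(\eta)$. This proves Lemma 1. ∎

### 4. The initial estimate

For a small fixed $t_0>0$, the channel of $e^{-iH(x)t_0}$ is a bi-Lipschitz function of $x\in\Omega$, because $\mathbb 1,H_1,\dots,H_d$ are independent. Nonadaptive process tomography and Chebyshev's inequality therefore give error $M^{-2}$, with probability $1-O(1/M)$, from $O(M^5)$ experiments.

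Let $N_2=\lceil(3/C)\ln N\rceil$ and $N_1=\lceil(3/C)\ln N_2\rceil$. For large $N$, run the following four batches, projecting each estimate onto $\Omega$:

1. Use tomography to reach error $N_1^{-2}$.
2. Apply Lemma 1 with $N_1$ experiments to reach error $N_2^{-2}$.
3. Apply Lemma 1 with $N_2$ experiments to reach error $N^{-2}$.
4. Apply Lemma 1 with the remaining $N-O(\ln N)$ experiments.

The final error is $N^{O(1)}e^{-CN}$ and the total time is $O(Ne^{CN})$. The failure probability is $O(1/N_1)$, which tends to zero. This proves Theorem 1(ii). ∎

## Appendix D: Evaluating the Exponent

### 1. Reduction by symmetry

The next lemma uses a familiar submodularity argument. A version for subspaces appears in [16].

**Lemma 2.** *Suppose a group $\Gamma$ permutes the levels transitively and preserves $m$. Then the uniform distribution is optimal in (1), and for it the minimum is attained at a $\Gamma$-invariant partition.*

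*Proof.* The minimum in (1) is a concave, $\Gamma$-invariant function of $p$. Averaging over $\Gamma$ proves the first claim. Take $p$ uniform and omit it from the notation.

Write $\lambda\wedge\mu$ for the coarsest common refinement and $\lambda\vee\mu$ for the finest common coarsening. Since $V_{\lambda\wedge\mu}\supseteq V_\lambda+V_\mu$ and $V_{\lambda\vee\mu}=V_\lambda\cap V_\mu$,
$$m(\lambda\wedge\mu)+m(\lambda\vee\mu)\ge m(\lambda)+m(\mu).$$
The block in $\lambda\vee\mu$ is determined by the block in $\lambda$, and also by the block in $\mu$. Hence
$$S(\lambda\wedge\mu)+S(\lambda\vee\mu)\le S(\lambda)+S(\mu).$$

The function $S-Cm$ is nonnegative on all partitions. By these two inequalities, its zeros are closed under $\wedge$. Take a minimizer in (1) and form the common refinement of all its images under $\Gamma$. The result is an invariant zero of $S-Cm$. It has $m\ge1$, because refinement cannot decrease $m$. ∎

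### 2. Commuting models

Let $H(x)=\sum_{s\in\mathcal F}x_sZ^s$ with $\mathcal F\subseteq\mathbb F_2^n\setminus\{0\}$. The levels are
$$E_z=\sum_{s\in\mathcal F}x_s(-1)^{s\cdot z},\qquad z\in\mathbb F_2^n/\mathcal F^\perp.$$
Translating $z$ changes the signs of a fixed set of coordinates in every gradient. Translations therefore preserve $m$, and they act transitively.

An invariant partition consists of the cosets of a subspace $L\supseteq\mathcal F^\perp$. Its entropy is $(\dim L^\perp)\ln2$. By linear independence of characters, $V_\lambda$ consists of the vectors supported on $F=\mathcal F\cap L^\perp$. Thus $m=|F|$ and $S\ge(\operatorname{rank}F)\ln2$, with rank taken over $\mathbb F_2$.

Conversely, for any nonempty $F\subseteq\mathcal F$, the choice $L=F^\perp$ gives $m\ge|F|$ and $S=(\operatorname{rank}F)\ln2$. Lemma 2 now yields
$$C=\ln2\,\min_{\emptyset\ne F\subseteq\mathcal F}\frac{\operatorname{rank}F}{|F|}.\tag{D1}$$

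The rank of a set of edges is the sum of $|U|-1$ over its connected components $U$. For a graph, the minimum in (D1) is therefore $1/\rho(G)$. This proves Theorem 2(i).

If $\mathcal F$ contains every nonzero string, the minimum is $\min_{1\le r\le n}r/(2^r-1)=n/d$. This gives the value of $\gamma^*$ in Theorem 3(ii).

### 3. Generic fields

Regard (2) as a family in $(x,b,h)$, and define $m$ from the generic ranks of the gradients in $x$. By Appendix A and Fubini's theorem, this is the rank function of the model for almost every fixed $(b,h)$. It is invariant under the monodromy group $\Gamma$ of the whole family.

Choose a real base point with $h=0$ and with the entries of $x,b$ rationally independent. The spectrum there is simple, and we label it by spin configurations $\sigma\in\{\pm1\}^n$. The gradients are $(\sigma_i\sigma_j)_{ij\in G}$, and their differences span $\mathbb R^d$. The partition with one block therefore has $m=0$.

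Now let a single field $h_v$ vary in the complex plane. The eigenvalues are
$$E'(\sigma)+\sigma_v\,\beta\sqrt{1+h_v^2/\beta^2},\qquad \beta=b_v+\sum_{j\sim v}x_{vj}\sigma_j,$$
where $E'$ depends on neither $\sigma_v$ nor $h_v$. Different configurations of the neighbors of $v$ give different nonzero values of $|\beta|$.

The discriminant has finitely many zeros in $h_v$. Take a loop from $0$ that avoids them, winds once around the zero $i|\beta|$, and winds around no other. It flips $\sigma_v$ exactly when the neighbors of $v$ are in the chosen configuration.

Products of such loops give the NOT gate on each vertex and the controlled-NOT gate in both directions along each edge. Since $G$ is connected, these gates generate all invertible affine maps of $\mathbb F_2^n$.

A $\Gamma$-invariant partition therefore consists of the cosets of a subspace fixed by $GL_n(\mathbb F_2)$. It either has one block or consists of singletons. Only the second choice has $m\ge1$, and it has $S=n\ln2$ and $m=d$. Lemma 2 gives $C=n\ln2/d$, which proves Theorem 2(ii). ∎

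## Appendix E: Learning Without Quantum Memory

### 1. Trees and complete graphs

We use phase estimation with the semiclassical Fourier transform [7]. It estimates a bounded $Z$ field on one qubit to error $O(M2^{-M})$, with probability $1-O(1/M)$, from $M$ memoryless experiments. Its evolution times are fixed in advance and sum to $O(2^M)$. Only its measurement bases are adaptive, so it can run on several uncoupled qubits at once.

On a tree, a controlled-NOT circuit maps the operators $Z_iZ_j$ to $Z$ operators on distinct qubits. All couplings can then be estimated simultaneously. This gives $\gamma_0\ge2\ln2$, which equals $\gamma^*$ by Theorem 2.

On the complete graph, proceed in stages $v=2,\dots,n$. At stage $v$, the couplings among qubits $1,\dots,v-1$ have already been estimated. Prepare those qubits in $|+\rangle$, qubit $v$ with spin $\pm1$, and the rest with spin $+1$. After each evolution, undo the estimated couplings.

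If those estimates were exact, each qubit $i<v$ would precess independently in the field $\pm x_{iv}+\sum_{j>v}x_{ij}$. Two runs of phase estimation, one for each sign, give every $x_{iv}$ with $i<v$.

Use $M_v=M-2v\lceil\log_2M\rceil$ experiments per run. If the earlier stages succeeded, their errors change the outcome distribution by $O(2^{M_v}M2^{-M_{v-1}})=O(1/M)$. Thus at most $2(n-1)M$ experiments give error $M^{O(1)}2^{-M}$ with probability tending to one. This proves Theorem 3(i).

For the model of Theorem 3(ii), estimating the $d$ gaps $E_z-E_0$ one at a time gives $\gamma_0\ge2\ln2/d$.

### 2. The average information per experiment

**Lemma 3.** *Let $H=\sum_kE_kP_k$ have known projectors and independent random energies $E=(E_1,\dots,E_K)$. The outcomes of any memoryless protocol with $N$ experiments have mutual information at most $6N$ nats with $E$.*

The proof shows that a very informative outcome, supplemented by two further bits, moves the marginals of the individual energies a long way. Independence limits how often this can happen.

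*Proof.* Fix the protocol's randomness, purify its inputs, and refine its measurements to rank one. To the outcome $Y_j$ of experiment $j$ we append a symbol $Q_j\in\{\pm1,\pm i\}$, defined below. Write $W_j=(Y_j,Q_j)$, and let $W$ be the whole augmented record. Put
$$I_j=I(E;W_j\mid W_{<j}),\qquad J_j=\sum_kI(E_k;W_j\mid W_{<j}).$$
The chain rule and the independence of the $E_k$ give
$$\sum_jJ_j=\sum_kI(E_k;W)\le I(E;W)=\sum_jI_j.\tag{E1}$$

Condition on $W_{<j}$. This fixes the input $\psi$, the time $t$ and the measurement vectors $\mu_y$ of experiment $j$. Define
$$u_k=e^{-itE_k},\qquad \bar u=\mathbb E[u\mid W_{<j}],\qquad w_{yk}=\langle\mu_y|P_k\otimes\mathbb 1|\psi\rangle .$$
With $w_y\cdot u=\sum_kw_{yk}u_k$, we have $\Pr(y\mid E)=|w_y\cdot u|^2$. Completeness of the measurement gives
$$\sum_y\|w_y\|^2=1,\qquad \sum_y|w_y\cdot\bar u|^2=\sum_k|\bar u_k|^2\,\|(P_k\otimes\mathbb 1)\psi\|^2\le1.$$
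The numbers $r_y=\frac12(\|w_y\|^2+|w_y\cdot\bar u|^2)$ therefore sum to at most one.

For the observed outcome $Y=Y_j$, put
$$\zeta=\frac{w_Y\cdot(u-\bar u)}{\|w_Y\|}.$$
Choose $Q_j$ so that $\operatorname{Re}(Q_j\zeta)\ge|\zeta|/\sqrt2$. By Cauchy–Schwarz,
$$\Pr(Y\mid E)\le\big(|w_Y\cdot\bar u|+|\zeta|\,\|w_Y\|\big)^2\le2r_Y(1+|\zeta|^2)\le2r_Y(1+|\zeta|)^2.$$

The conditional information in $Y$ is at most $\mathbb E\ln[\Pr(Y\mid E)/r_Y]$, and $Q_j$ adds at most $\ln4$. Averaging over $W_{<j}$ and using Jensen's inequality gives
$$I_j\le\ln8+2\ln(1+\mathbb E|\zeta|).\tag{E2}$$

Let $u'=\mathbb E[u\mid W_{\le j}]$. Both $Q_j$ and $w_Y$ are determined by $W_{\le j}$, so
$$\mathbb E|\zeta|\le\sqrt2\,\mathbb E\operatorname{Re}\frac{Q_j\,w_Y\cdot(u'-\bar u)}{\|w_Y\|}\le\big(2\,\mathbb E\|u'-\bar u\|^2\big)^{1/2}.$$
Given $W_{<j}$, the phase $u_k$ is a function of $E_k$ of modulus one. Pinsker's inequality therefore gives
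$$\mathbb E|u'_k-\bar u_k|^2\le2I(E_k;W_j\mid W_{<j}).$$
Summing over $k$ yields $\mathbb E|\zeta|\le2\sqrt{J_j}$.

Substitute this into (E2) and average over $j$. By concavity and (E1), the average $\iota=I(E;W)/N$ satisfies
$$\iota\le\ln8+2\ln(1+2\sqrt\iota).$$
The right side is concave, is positive at $0$, and is below $5.7$ at $\iota=6$. Hence $\iota<6$. The protocol's actual record is a function of $W$, so the lemma follows. ∎

### 3. From information to precision

Take $K=2^n=d+1$, and draw the $E_z$ independently and uniformly from $[0,1]$. Set
$$x_s=\frac1K\sum_z(-1)^{s\cdot z}E_z\qquad(s\ne0).$$
Then $x\in[-\frac12,\frac12]^d$, and $H(x)$ equals $\operatorname{diag}(E)$ up to a multiple of the identity. Lemma 3 therefore applies.

Fix an estimate $\hat x$. By Parseval's identity, the condition $\|x-\hat x\|\le\epsilon$ confines $E$ to a cylinder of radius $\epsilon\sqrt K$ with axis parallel to $(1,\dots,1)$. The unit cube has length $\sqrt K$ in that direction, and the unit $d$-ball has volume at most $(2\pi e/d)^{d/2}$. The condition thus has prior probability at most
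$$\sqrt K\,(2\pi eK/d)^{d/2}\epsilon^d\le(9\epsilon)^d,$$
where we used $K\le2d$ and $K\le2^d$.

The success event has probability at least $q$ under the joint law of $(E,\hat x)$. It has probability at most $(9\epsilon)^d$ under the product of the marginals. Data processing for relative entropy and Lemma 3 give
$$6N\ge I(E;\hat x)\ge q\,d\ln\frac1{9\epsilon}-\ln2 .$$
Taking $\epsilon=e^{-\gamma N/2}$, $N\to\infty$ and $q\to1$ gives $\gamma_0\le12/d$. This completes the proof of Theorem 3. ∎
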